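\documentclass[11pt]{report}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\sg}{\operatorname{sg}}

\title{Discrete-Time Affine-Quadratic Games Whose\\ Unique Feedback Nash Equilibrium Is Not Affine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-horizon affine-quadratic game with convex costs has a unique feedback Nash equilibrium, which is affine, if its coupled Riccati equations are uniquely solvable. The standard textbook statement asserts that this condition is also necessary for uniqueness. We show that it is not. There is a deterministic seven-stage game with rational data, positive semidefinite state weights, unit control weights and no cross weights that has exactly one feedback Nash equilibrium, although its Riccati equations have no solution.

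We also determine which functions occur as strategies in the unique equilibrium of such a game. They are exactly the functions singled out by a finite system of functional equations and inequalities with rational coefficients, case distinctions allowed. They include $x^2$, $e^x$, a nowhere differentiable function and the indicator function of the halting set. Our games have many players, time-varying matrices and singular state weights, and discontinuous strategies are permitted.
\end{abstract}

\tableofcontents

\chapter{Introduction}

Affine-quadratic dynamic games are a standard model of strategic interaction over time, used in macroeconomic policy, resource economics and multi-agent control. Much of their appeal is that a backward Riccati recursion produces the feedback Nash equilibrium. Hungerl\"ander (2008, Theorem 3) \cite{hun} obtains a unique, affine equilibrium under the assumption that the linear equations of this recursion are uniquely solvable. He stresses that affine dynamics and quadratic costs lead to affine strategies (Remark 4), and he closes by asking how such assumptions are related to the matrices of the game.

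Suppose that we drop the solvability assumption and know only that the equilibrium is unique. According to Ba\c{s}ar and Olsder (1999, Corollary 6.1) \cite{baol}, nothing changes: for positive semidefinite state and cross weights and positive definite own control weights, they state that the equilibrium is unique if and only if the equations are uniquely solvable. This equivalence, and the affine form of equilibria, are still taken over in current work on time-invariant models (cf.\ Salizzoni et al.\ (2025, Section III-A) \cite{sal} and Huang et al.\ (2025, Section 3) \cite{hua}).

The present paper has three purposes:
\begin{itemize}
\item to refute the ``only if'' part by a game that has exactly one feedback Nash equilibrium and no solution of the Riccati equations (cf.\ Corollary \ref{counter});
\item to describe exactly which functions can be strategies in a unique equilibrium when the data are rational, and to deduce that no algorithm computes all such equilibria (cf.\ Theorem \ref{exact} and Corollary \ref{examples});
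\item to show that the equivalence does hold if only affine equilibria are counted (cf.\ Proposition \ref{affine}).
\end{itemize}
All games considered have positive semidefinite state weights, unit control weights and no cross weights. Strategies are arbitrary functions of the current state, and uniqueness refers to all stages and all states. The games of the main construction have seven stages, many players, time-varying matrices and singular state weights. Their equilibria are discontinuous.

Nonlinear solutions of linear-quadratic problems are known from other causes. Witsenhausen (1968) \cite{wit} uses noise and a nonclassical information pattern. Ba\c{s}ar (1974) \cite{bas} uses memory, and Tsutsui and Mino (1990) \cite{tsmi} use an infinite horizon in continuous time. In the last two cases the nonlinear equilibria exist alongside a linear one. We know of no earlier deterministic finite-horizon affine-quadratic game whose only feedback equilibrium is nonlinear. Our construction is a universality theorem in the spirit of Datta (2003) \cite{dat}, who realizes real algebraic varieties as sets of totally mixed equilibria of finite games.

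\chapter{Basic Definitions and Basic Insights}

\section{Basic Definitions}

We first fix the games and the solution concept. We then introduce two ways of imposing conditions on unknown functions. The first is convenient for examples, and the second can be enforced by players.

\subsection{Game structure}

\begin{defi}\label{game}
A \emph{standard game} has players $i=1,\dots,n$, stages $k=1,\dots,T$, states $x_k\in\R^p$ and actions $u_k^i\in\R^{m_i}$. Its state equation and cost functionals are
\[
x_k=A_kx_{k-1}+\sum_jB_k^ju_k^j+s_k,\qquad
L^i=\sum_{k=1}^T\bigl(x_k'Q_k^ix_k+|u_k^i|^2\bigr),
\]
with symmetric matrices $Q_k^i\ge0$. The game is \emph{rational} if all entries of $A_k,B_k^i,s_k,Q_k^i$ are rational.
\end{defi}

Up to a factor $1/2$, these are the affine-quadratic games of \cite{hun} and \cite{baol} with $R_k^{ii}=I$, with $R_k^{ij}=0$ for $j\ne i$, and without target values.

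\subsection{Solution concept}

\begin{defi}\label{nash}
Let $\gamma_k^i:\R^p\to\R^{m_i}$ be arbitrary maps. Let $V^i(k,x)$ be the cost of player $i$ in the stages $k,\dots,T$ when these maps are used from $x_{k-1}=x$ on, and put $V^i(T+1,\cdot)=0$. The maps form a \emph{feedback Nash equilibrium}, or briefly an \emph{equilibrium}, if for every $k$ and every $x_{k-1}\in\R^p$ the actions $\gamma_k^i(x_{k-1})$ are a Nash equilibrium of the static game with costs
\[
x_k'Q_k^ix_k+|u_k^i|^2+V^i(k+1,x_k).
\]
\end{defi}

This is the recursive characterization in \cite[Theorem 2]{hun}.

\subsection{Functional systems and tests}

\begin{defi}
A \emph{functional system} in $d$ variables consists of finitely many \emph{symbols} $f$ for unknown functions $\R^\nu\to\R$, where $0\le\nu\le d$ depends on $f$, and finitely many conditions. Each condition is a Boolean combination of polynomial equations, with rational coefficients, in $z_1,\dots,z_d$ and in \emph{terms} $f(z_{i_1},\dots,z_{i_\nu})$. A \emph{solution} is a choice of the functions for which the conditions hold at all $z\in\R^d$. A function is \emph{definable} if it belongs to the solution of a functional system that has exactly one solution.
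\end{defi}

Symbols with $\nu=0$ are unknown constants. We use two abbreviations, both of which may increase $d$.
\begin{itemize}
\item A nested term $f(\xi)$ is removed by taking a new variable $z_j$, writing $f(z_j)$, and adding the premise $z_j=\xi$ to the condition.
\item The conditions $\rt(\tau)^4=\tau^2$ and $\rt(\rt(\tau))^2=\rt(\tau)$ have the single solution $\rt(\tau)=\sqrt{|\tau|}$. An inequality $\xi\ge0$ stands for $\rt(\xi)^2=\xi$.
\end{itemize}
Joining systems shows that sums, products and compositions of definable functions are definable.

\begin{defi}\label{test}
Let $\varphi:\R^D\to\R^m$ be an unknown map. A \emph{test} $(j,\varepsilon;q_1,\dots,q_l)$ consists of an index $j\le D$, a rational number $\varepsilon\ge0$, and nonnegative rational polynomials $q_i$ on $\R^D\times\R^m$ of degree at most two. A \emph{$z_j$-line} is a line parallel to the $j$th axis. The map $\varphi$ \emph{passes} the test if on every $z_j$-line
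\begin{itemize}
\item each function $q_i(z,\varphi(z))+z_j^2$ is convex, and
\item the function $\sum_iq_i(z,\varphi(z))-\varepsilon z_j^2$ is constant.
\end{itemize}
The test is \emph{simple} if $l=1$. In that case the second requirement implies the first.
\end{defi}

\begin{defi}\label{rep}
A finite family of tests \emph{represents} a functional system $S$ if distinct components $\varphi_f$ of $\varphi$ are assigned to the symbols $f$ so that the following holds.
\begin{itemize}
\item For every $\varphi$ that passes all tests there is a solution of $S$ with $\varphi_f(z)=f(z_1,\dots,z_\nu)$ for all $f$ and $z$.
\item Every solution of $S$ arises in this way from exactly one $\varphi$.
\end{itemize}
\end{defi}

\section{Basic Insights}

No games occur in this section. Its goal is Lemma \ref{few}, which represents a functional system by a number of tests that depends only on the number of variables.

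\subsection{Some results about definable functions}

Part 4 of the first lemma uses the classical interleaving of digit blocks, which is usually attributed to J.~K\"onig.

\begin{lem}\label{library}
The following functions are definable:
\begin{enumerate}
\item $|\tau|$, and the function $\sg$ that equals $1$ for $\tau\ge0$ and $-1$ for $\tau<0$;
\item the continuously differentiable function $\theta$ given by $\theta(\tau)=\tau(1-\tau)$ on $[0,1]$ and $\theta(\tau+1)=-\theta(\tau)$, whose zeros are the integers;
\item a function $a:\R\to[0,1]$ with $a(0)=0$ that is discontinuous at every dyadic rational;
\item a bijection $P:\R^2\to\R$.
\end{enumerate}
\end{lem}

\begin{proof}
The descriptions in parts 1 and 2 are already functional systems.

For part 3 require $0\le a\le1$, $a(\tau+1)=a(\tau)$, and $2a(\tau)=\tau+a(2\tau)$ for $0\le\tau<1$. The difference $\delta$ of two solutions satisfies $2\sup|\delta|\le\sup|\delta|<\infty$ and therefore vanishes. A solution is
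\[
a(\tau)=\sum_{i\ge0}2^{-i-1}\{2^i\tau\},
\]
where the braces denote the fractional part. The series converges uniformly. At a dyadic rational some of its terms jump downwards and none jumps upwards.

For part 4 first define $\kappa$ by
\[
\kappa(\tau)=\begin{cases}
(1+\tau)/2,&0<\tau\le1,\\ (2+\tau)/4,&-1<\tau\le0,\\
\kappa(\tau-1)/4,&\tau>1,\\ \kappa(\tau+1)/4,&\tau\le-1.
\end{cases}
\]
For integers $i\ge0$ it maps $(i,i+1]$ bijectively onto $4^{-i}(\frac12,1]$, and $(-i-1,-i]$ onto $4^{-i}(\frac14,\frac12]$. Hence $\kappa:\R\to(0,1]$ is a bijection.

Every number in $(0,1]$ has a unique expansion $\langle n_1,n_2,\dots\rangle=\sum_{i\ge1}2^{-(n_1+\dots+n_i)}$ with positive integers $n_i$. It exceeds $\frac12$ exactly when $n_1=1$. Thus
\[
J(\langle n_1,n_2,\dots\rangle,\langle m_1,m_2,\dots\rangle)=\langle n_1,m_1,n_2,m_2,\dots\rangle
\]
is a bijection $(0,1]^2\to(0,1]$, and it satisfies
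\[
2J(\xi,\eta)=\begin{cases}J(2\xi,\eta),&\xi\le\frac12,\\ 1+J(\eta,2\xi-1),&\xi>\frac12.\end{cases}
\]
As in part 3, this equation determines $J$ once we require $0\le J\le1$, and $J=0$ outside $(0,1]^2$. Finally define $P$ by $\kappa(P(z_1,z_2))=J(\kappa(z_1),\kappa(z_2))$.
\end{proof}

It follows that the functions
\begin{equation}\label{derived}
\begin{aligned}
\alpha_\pm(\tau)&=\sqrt{1\pm\theta(\tau)},&\qquad \pi(z_1,z_2,z_3)&=P(z_2,z_3),\\
w_0(\tau)&=\sqrt{1-a(\tau)^2},& w_1(\tau)&=\sqrt{2+2\tau^2-(a(\tau)-\tau)^2}
\end{aligned}
\end{equation}
are definable; all radicands are nonnegative. We fix $d_0\ge3$ such that $d_0$ variables suffice to define $\rt$, the functions of Lemma \ref{library} and those of \eqref{derived}, with all abbreviations written out.

\subsection{Some results about tests}

A simple test only says that an expression is constant along lines. The next lemma obtains exact equations from such statements, while keeping all auxiliary components unique.

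\begin{lem}\label{simple}
A functional system $S$ in $d\ge d_0$ variables is represented by a family of simple tests in $D=2d+1$ variables, exactly three of which have $\varepsilon\ne0$.
\end{lem}

\begin{proof}
We describe three constructions and then combine them.

\medskip\noindent\textbf{(A) Independence.}
A component $\varphi_c$ is independent of $z_j$ if and only if the tests $(j,0;\varphi_c^2)$ and $(j,0;(\varphi_c+1)^2)$ are passed.

\medskip\noindent\textbf{(B) Equations.}
Suppose that a component $\rho$ takes on every $z_j$-line both values $\pm1$ and no other value. Let $X$ be a tuple of further components and of coordinates other than $z_j$. Let $\Phi$ be a Boolean combination of polynomial equations in $X$. We construct new components and simple tests with $\varepsilon=0$ that have the following property. The new components can be chosen to pass the tests if and only if $X$ is independent of $z_j$ and satisfies $\Phi$ everywhere, and the choice is then unique.

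For each equation $G=0$ in $\Phi$, add a component $W$ and the equations $WG^2=G$ and $W^2G=W$. Their only solution is $W=1/G$ if $G\ne0$, and $W=0$ otherwise. So $WG$ is the indicator of $G\ne0$, and $\Phi$ becomes a polynomial equation in these indicators. Then add components for intermediate products until all equations have degree at most two. Everything added so far is a uniquely determined function of $X$. We may therefore include it in $X$ and assume that $\Phi$ is a list of equations $F(X)=0$ of degree at most two.

Now add a component $\hat X_c$ for every entry $X_c$. Form $\hat F$ from $F$ by multiplying the constant term by $\rho$ and putting a hat on one factor of every other monomial. Put $N=1+\rho^2+|X|^2+|\hat X|^2$. Take the test $(j,0;N)$ and the tests $(j,0;KN+q)$, where $q$ runs through
\[
X_c,\qquad \hat X_c-\rho X_c,\qquad \rho\hat X_c,\qquad \hat F,
\]
and the integer $K$ is so large that all polynomials $KN+q$ are nonnegative.

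If these tests are passed, every such $q$ is constant on a given $z_j$-line. So $X_c$ is constant there, and $\hat X_c=\rho X_c+\delta_c$ with a constant $\delta_c$. Since $\rho\hat X_c=X_c+\delta_c\rho$ is constant and $\rho$ is not, $\delta_c=0$. Hence $\hat F=\rho F(X)$. As both $\hat F$ and $F(X)$ are constant, $F(X)=0$. Conversely, if $X$ is independent of $z_j$ and all $F(X)$ vanish, then $\hat X=\rho X$ passes the tests.

\medskip\noindent\textbf{(C) A change of sign.}
Write $t=z_D$. Take components $\rho,v,g$ and the tests
\[
(D,0;\rho^2),\quad(D,1;v^2),\quad(D,2;(v+1)^2+(t-\rho)^2),\quad(D,1;(v-1)^2+2g^2).
\]
Together they say that $\rho^2$, $v^2-t^2$, $v-\rho t$ and $v-g^2$ are constant on every $t$-line. They are passed by
\begin{equation}\label{sign}
(\rho,v,g)=(\sg t,\,|t|,\,\rt t).
\end{equation}
Conversely, suppose that they are passed, and consider one $t$-line. Then $|v|/|t|\to1$ as $|t|\to\infty$, so the constant $|\rho|$ equals $1$. Since $v-g^2$ is constant, $v$ and hence $\rho t$ are bounded below. Therefore $\rho=1$ for large $t$ and $\rho=-1$ for large $-t$. So $\rho$ can be used in (B) with $j=D$.

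\medskip\noindent\textbf{Combination.}
Add the definitions of $\sg$, $|\cdot|$ and $\rt$ to $S$. Every solution extends uniquely. Rename the variables of all conditions as $z_{d+1},\dots,z_{2d}$.

Start with (C). For every symbol $f$ take a component $\varphi_f$, and use (A) to make it depend on $z_1,\dots,z_\nu$ only. It thus defines a function $f$. For every term $\xi=f(z_{i_1},\dots,z_{i_\nu})$ in the conditions, and for the three terms $\sg z_{d+1}$, $|z_{d+1}|$ and $\rt z_{d+1}$, take a component $\varphi_\xi$. Use (A) to make it independent of $z_1,\dots,z_d$. By (B) with $j=D$, impose
\[
(z_1,\dots,z_\nu)=(z_{i_1},\dots,z_{i_\nu})\ \Longrightarrow\ \varphi_\xi=\varphi_f
\]
for all these terms, together with the conditions of $S$ in which each $\xi$ is replaced by $\varphi_\xi$. The premise can be made true by changing only $z_1,\dots,z_d$. So the implication says precisely that $\varphi_\xi(z)=f(z_{i_1},\dots,z_{i_\nu})$ everywhere. The remaining conditions then say that the functions $f$ solve $S$.

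It remains to make $(\rho,v,g)$ unique. By (A), make these components independent of $z_{d+1}$. The tests introduced so far force $\varphi_{\sg}(z)=\sg z_1$. We may therefore apply (B) again, with $j=1$ and with $\varphi_{\sg}$ as the sign component, to impose
\[
z_{d+1}=t\ \Longrightarrow\ (\rho,v,g)=(\sg z_{d+1},\,|z_{d+1}|,\,\rt z_{d+1}).
\]
Here the right side is expressed by the three components introduced for these terms. The new requirements hold exactly when \eqref{sign} does. Every solution of $S$ now determines all components, and these components pass all tests. Only (C) contains tests with $\varepsilon\ne0$.
\end{proof}

\begin{lem}\label{few}
For every $d\ge d_0$ there is a number $r(d)$ such that each functional system in $d$ variables is represented by a family of $r(d)$ tests in $D=2d+1$ variables.
\end{lem}

\begin{proof}
Apply Lemma \ref{simple} to a fixed system in $d$ variables that defines $\alpha_\pm$. For each $j\le D$ take a copy of the resulting tests, with its own components and with $z_1$ and $z_j$ exchanged. The number of these tests depends only on $d$. Exactly one map passes them, and it has components equal to $\alpha_\pm(z_j)$ for every $j$.

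Now apply Lemma \ref{simple} to the given system, and keep the three tests with $\varepsilon\ne0$. For each $j$ let $(j,0;q_1),\dots,(j,0;q_l)$ be the other tests with index $j$; we may assume $l\ge1$ by adding $(j,0;0)$. Replace them by a single test with index $j$, with $\varepsilon=0$, and with the $2l$ polynomials
\[
q_i+\alpha_+(z_j)^2,\qquad q_i+\alpha_-(z_j)^2\qquad(i=1,\dots,l),
\]
where $\alpha_\pm(z_j)$ stand for the components just introduced. The total number of tests now depends only on $d$.

On a $z_j$-line with parameter $\tau=z_j$, the new test says that $\sum_iq_i$ is constant and that all functions $q_i\pm\theta+\tau^2$ are convex. The two functions $\pm\theta+\tau^2$ are continuously differentiable, with second derivative $0$ or $4$ between consecutive integers. They are therefore convex, and constant functions $q_i$ pass the new test.

Conversely, suppose that it is passed. On each interval between consecutive integers one of $\pm\theta+\tau^2$ is affine, so $q_i$ is convex there. Moreover $q_i$ differs from a convex function by a differentiable one. So it is continuous, and at each integer its left derivative is at most its right derivative. Hence $q_i$ is convex on $\R$. The $q_i$ are nonnegative and have a constant sum, so they are bounded. A bounded convex function on $\R$ is constant, so the old tests are passed.
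\end{proof}

\chapter{Feedback Nash Equilibrium Solutions without the Solvability Assumption}

We begin with two tools for designing the stages of a game. After a short look at affine equilibria, we use them to turn a functional system into a seven-stage game. The statements about unique equilibria then follow as a special case.

\section{Optimality conditions}

The first lemma shows that additional players can replace the state equation by an implicit linear relation, which may be singular. We write $x$ and $x^+$ for the states before and after a stage, and $e_i$ for the unit vectors.

\begin{lem}\label{aux}
Let $B$ and $H$ be rational $p\times l$ matrices $(l\ge0)$ with the same kernel and with vanishing last rows. Let $C$ and $\bar A$ be rational $p\times p$ matrices, where the last row of $C$ is $e_p'$, and let $c$ be a rational vector. Then there are a rational state equation
\[
x^+=Ax+Bu+\sum_hb_hv^h+s
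\]
with finitely many additional scalar actions $v^h$, and rational matrices $Q^h\ge0$, with the following property.

Fix $x$, and consider the profiles $(u,v)$ in which every $v^h$ minimizes $(v^h)^2+(x^+)'Q^hx^+$, given the other actions. The map $(u,v)\mapsto(u,x^+)$ is a bijection from these profiles onto the solutions of
\begin{equation}\label{implicit}
Cx^+=\bar Ax+Hu+c.
\end{equation}
In these profiles $v^1,\dots,v^p$ are the coordinates of $x^+$.
\end{lem}

\begin{proof}
The rule $Hu\mapsto Bu$ is a well-defined isomorphism between two rational subspaces of $\R^{p-1}\times\{0\}$. Extend it to an invertible rational matrix $G_0$ of size $p-1$. Put $G=\operatorname{diag}(G_0,K)$ with an integer $K>0$, so that $GH=B$. The matrix $E=GC$ has $E_{pp}=K$, and its first $p-1$ rows do not depend on $K$. For an integer $L>0$ define $M$ by
\[
E-I=\sum_{i\le p}(-e_i)(-e_i)'+L\sum_{i<p}\sum_\pm(2e_p\pm e_i)(e_p\mp e_i)'+M.
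\]
The inner sum equals $4e_pe_p'-2e_ie_i'$. Hence $M_{ii}=E_{ii}-2+2L$ for $i<p$, and $M_{pp}=K-2-4L(p-1)$. Choose first $L$ and then $K$ so that these numbers are positive, and split $M=\sum_ie_i(e_i'M)$ into its rows. This gives
\[
E-I=\sum_hb_hd_h'\qquad\text{with }d_h'b_h>0\text{ for all }h,
\]
and $b_h=d_h=-e_h$ for $h\le p$.

Put $A=G\bar A$, $s=Gc$ and $Q^h=d_hd_h'/(d_h'b_h)$. The cost of player $h$ is strictly convex in $v^h$, and its first-order condition is $v^h=-d_h'x^+$. Substituting this into the state equation gives $Ex^+=G(\bar Ax+Hu+c)$, which is \eqref{implicit}. Conversely, for a solution $(u,x^+)$ of \eqref{implicit}, the actions $v^h=-d_h'x^+$ produce the state $x^+$ and satisfy the first-order conditions.
\end{proof}

The second lemma concerns a player whose deviation by $h$ moves the state by $h$ along a line, on which his future cost is $U$. We call his action $u$ \emph{optimal for $U$ at $\tau$} if $h=0$ minimizes $(u+h)^2+U(\tau+h)$. The proof is the convexity and envelope argument familiar from mechanism design (cf.\ Rochet (1987) \cite{roc}).

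\begin{lem}\label{opt}
Let $U,U_1,\dots,U_l:\R\to\R$ be arbitrary functions, and let $\varepsilon\ge0$.
\begin{enumerate}
\item An optimal action for $U$ exists at every $\tau$ if and only if $U(\tau)+\tau^2$ is convex. If $U$ is in addition differentiable, the only optimal action is $-U'(\tau)/2$.
\item Optimal actions $u_i$ for $U_i$ with $\sum_iu_i=-\varepsilon\tau$ exist at every $\tau$ if and only if all $U_i(\tau)+\tau^2$ are convex and $\sum_iU_i(\tau)-\varepsilon\tau^2$ is constant. They are then unique.
\end{enumerate}
\end{lem}

\begin{proof}
Optimality means that
\begin{equation}\label{ineq}
2uh+h^2+U(\tau+h)-U(\tau)\ge0\qquad\text{for all }h.
\end{equation}
Equivalently, $2\tau-2u$ is a subgradient of $U(\tau)+\tau^2$ at $\tau$. This proves part 1.

In part 2 put $\Delta(\tau)=\sum_iU_i(\tau)-\varepsilon\tau^2$. If the actions exist, part 1 gives the convexity, and summing \eqref{ineq} gives $\Delta(\tau+h)-\Delta(\tau)\ge-(l+\varepsilon)h^2$. Exchanging the two points yields $|\Delta(\tau+h)-\Delta(\tau)|\le(l+\varepsilon)h^2$. Hence $\Delta$ is constant.

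Conversely, finitely many convex functions with a differentiable sum are all differentiable. So the only optimal actions are $u_i=-U_i'(\tau)/2$, and their sum is $-\varepsilon\tau$.
\end{proof}

\section{Results for affine strategies}

Suppose that the strategies after stage $k$ are affine. Then $x'Q_k^ix+V^i(k+1,x)$ is a nonnegative quadratic polynomial. Its quadratic part $x'Z_k^ix$ has $Z_k^i\ge0$ and depends only on the linear parts of the later strategies. Each player's cost at stage $k$ is strictly convex in his own action. The equilibria of that stage are therefore the solutions of a linear system with the block matrix
\[
M_k=\bigl(\delta_{ij}I+(B_k^i)'Z_k^iB_k^j\bigr)_{i,j}.
\]
The \emph{Riccati equations} of \cite[Theorem 3]{hun} and \cite[Corollary 6.1]{baol} arise by inserting affine strategies into these systems and comparing coefficients. Their solutions over the whole horizon are thus exactly the affine equilibria. The solvability assumption says that $M_T,\dots,M_1$ are invertible.

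\begin{pro}\label{affine}
A standard game has exactly one affine equilibrium if and only if it satisfies the solvability assumption.
\end{pro}

\begin{proof}
Sufficiency follows by backward induction. For necessity take an affine equilibrium, and suppose that $k$ is the smallest index for which $M_k$ is singular. Add a fixed nonzero vector of $\ker M_k$ to the actions at stage $k$. The stages $k,\dots,T$ remain in equilibrium, and no linear part changes. Thus $M_{k-1}$ is unchanged and invertible, and stage $k-1$ has an affine solution with the same linear part as before. Continuing backwards gives a second affine equilibrium.
\end{proof}

The argument needs an affine equilibrium to start from. The following small example shows that a game can have equilibria without having an affine one.

\begin{exa}
Let $n=T=2$, $x=(\xi,\eta)\in\R^2\times\R^2$ and $u^1,u^2\in\R^2$. In both stages the costs are
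\[
|u^1|^2+|\xi|^2+|\xi-3\eta|^2\qquad\text{and}\qquad|u^2|^2+|\eta|^2+|\eta-3\xi|^2.
\]
Let $x_1=x_0+(u_1^1,u_1^2)$ and $x_2=(\Pi u_2^1,\Pi u_2^2)$ with $\Pi=\operatorname{diag}(1,0)$. The equilibria of stage 2 are $u_2^1=u_2^2=(\psi(x_1),0)$ with an arbitrary function $\psi$. They cost each player $6\psi(x_1)^2$. If $\psi^2$ is convex and differentiable, the equilibrium conditions of stage 1 are
\[
3(\xi_1-\eta_1)+3\nabla_\xi(\psi^2)(x_1)=\xi_0,\qquad
3(\eta_1-\xi_1)+3\nabla_\eta(\psi^2)(x_1)=\eta_0.
\]
For affine $\psi$, their sum forces $\xi_0+\eta_0$ to be a multiple of the fixed vector $\nabla_\xi\psi+\nabla_\eta\psi$. This fails for some $x_0$. For $\psi(x)=|x|$ they read $9\xi_1-3\eta_1=\xi_0$ and $9\eta_1-3\xi_1=\eta_0$, and are always solvable.
\end{exa}

\section{Results for games with arbitrarily many players}

In the example, the existence of an equilibrium at the first stage restricts the choice among the equilibria of the second. Related uses of a later multiplicity appear in Beno\^it and Krishna (1985) \cite{bekr} and Simon and Zame (1990) \cite{siza}. For uniqueness we must remove all freedom, including the freedom created by the restricting stage itself, and we must do so at every state.

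\begin{theo}\label{main}
Let $S$ be a functional system, and let $f$ be one of its symbols, with $\nu$ arguments. There is a rational standard game with $T=7$, scalar actions and states $(z,\bar x)\in\R^D\times\R^{p-D}$, where $\nu\le D<p$, such that:
\begin{itemize}
\item its equilibria correspond bijectively to the maps that assign a solution of $S$ to every $\bar x\in\R^{p-D}$;
\item if $f_{\bar x}$ is the function chosen for $f$ in the solution assigned to $\bar x$, then
\[
\gamma_7^1(z,\bar x)=f_{\bar x}(z_1,\dots,z_\nu);
\]
\item the coordinate $z_1$ is constant along every equilibrium trajectory.
\end{itemize}
\end{theo}

\begin{proof}
Stage 7 will leave some coordinates completely free, and stage 4 will have an equilibrium only if their choice passes tests that represent $S$. Stage 4 leaves other coordinates free, and stage 1 removes that freedom. Stages 2 and 5 reset the coordinates written in stages 1 and 4, so that later choices cannot depend on them. A reset confines the state to a proper subspace, outside of which later choices would be unrestricted. Stages 3 and 6 therefore map these subspaces bijectively onto the whole state space.

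\medskip\noindent\textbf{The tests.}
Add to $S$ the definitions of $P,\pi,w_0,w_1$, using new symbols. Regard the result as a system in $d\ge d_0$ variables, and put $D=2d+1$ and $r=r(d)$. Then add unknown constants $c_0,\dots,c_r$ and $b_0,\dots,b_r$ with the conditions $b_0=c_0$ and
\[
(z_1,z_2)=(b_{i-1},c_i)\ \Longrightarrow\ P(z_1,z_2)=b_i\qquad(i=1,\dots,r).
\]
They determine all $b_i$ from $c=(c_0,\dots,c_r)$. In particular $b_r=\beta(c)$ for a bijection $\beta:\R^{r+1}\to\R$. A solution of the enlarged system $S^+$ amounts to a solution of $S$ together with an arbitrary vector $c$.

The system $S^+$ still has only $d$ variables. By Lemma \ref{few} it is represented by $r$ tests. Write their unknown map as $\varphi=(\sigma,y)$, where $\sigma=(\sigma_0,\dots,\sigma_r)$ consists of the components assigned to $c_0,\dots,c_r$. Let $y_f,y_b,y_\pi,y_{w_0},y_{w_1}$ be the components assigned to $f,b_r,\pi,w_0,w_1$.

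\medskip\noindent\textbf{The game.}
The state is $x=(z,\sigma,y,\lambda)$, with one further scalar coordinate $\lambda$, and $\bar x=(\sigma,y,\lambda)$. We write $e(z_j)$ and $e(\sigma_\iota)$ for the corresponding unit vectors.

Each stage is obtained from Lemma \ref{aux}. We call the owners of the actions $u$ \emph{principal players}, the columns of $B$ their \emph{directions}, and the owners of the $v^h$ \emph{auxiliary players}. In stage 4, test number $\iota\in\{1,\dots,r\}$, say $(j,\varepsilon;q_1,\dots,q_l)$, has its own $l$ principal players. The table specifies the equations \eqref{implicit}. Each coordinate missing from the third column contributes the equation that it stays unchanged. The list is filled up to $p$ equations with $0=0$, and the equation for $\lambda^+$ comes last.

\begin{center}\small
\begin{tabular}{c|l|l|l}
Stage&Principal players; direction&May change&Further equations\\\hline
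1&$2r$ players; $e(z_1)$&$z_3$&$z_3^+=\sum_iu^i$\\
2&none&$z_3$&$z_3^+=0$\\
3&one player; $e(z_1)$&$z_2,z_3$&$u=-z_1-z_2$\\
4&$l$ for test $\iota$; $e(z_j)+e(\sigma_\iota)$&$\sigma_1,\dots,\sigma_r$&$\sum_{i=1}^lu^i=-\varepsilon z_j$ for each test\\
5&none&$\sigma_1,\dots,\sigma_r$&$\sigma_1^+=\dots=\sigma_r^+=0$\\
6&one player; $e(z_1)$&$\sigma_0,\dots,\sigma_r$&$u=-z_1-\sigma_0$\\
7&none&$y,\lambda$&$\lambda^+=1$
\end{tabular}
\end{center}

The hypotheses of Lemma \ref{aux} hold. In each stage the distinct directions are linearly independent and have no $\lambda$-component. Both $\ker B$ and $\ker H$ consist of the vectors $u$ whose entries add up to zero within each group of players with a common direction.

Different stages use different players. Outside his own stage a player has $B_k^i=0$, so he chooses the action $0$ there. An auxiliary player has a state cost only in his own stage. His future cost after that stage is thus zero, and Lemma \ref{aux} describes his behaviour. The principal players have the following state costs and no others.
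\begin{itemize}
\item The players of stage 1 are labelled $(\iota,0)$ and $(\iota,1)$ for $\iota=1,\dots,r$. Player $(\iota,0)$ pays $\sigma_\iota^2$ at $x_4$ and $y_{w_0}^2$ at $x_7$. Player $(\iota,1)$ pays $(\sigma_\iota-z_1)^2$ at $x_4$ and $y_{w_1}^2$ at $x_7$.
\item The player of stage 3 pays $(z_1+y_\pi)^2$ at $x_7$.
\item The $i$th player of a test pays at $x_7$ the quadratic form obtained by homogenizing $q_i(z,\sigma,y)$ with $\lambda$. This form is positive semidefinite because $q_i\ge0$, and it equals $q_i$ when $\lambda=1$.
\item The player of stage 6 pays $(z_1+y_b)^2$ at $x_7$.
\end{itemize}
This is a rational standard game. We give the number 1 to the auxiliary player of stage 7 whose action is the coordinate $y_f$ of $x_7$.

By Lemma \ref{aux}, an equilibrium is the same as a choice, for every stage $k$ and every state $x$, of a next state $X_k(x)$ and of principal actions such that the equations of the table hold and no principal player gains by deviating. A deviation by $h$ moves the next state by $h$ times the player's direction.

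\medskip\noindent\textbf{Necessity.}
Take any equilibrium. We determine it in four steps.

\emph{Step 1: the tests are passed.} For $\omega=(\sigma_0,y,\lambda)$ define $\varphi^\omega$ by
\[
X_7\bigl(X_6(z,(\sigma_0,0,\dots,0),y,\lambda)\bigr)=(z,\varphi^\omega(z),1).
\]
Because of stage 5, this is the final state reached from every $x_3$ or $x_4$ with the coordinates $z$ and $\omega$, whatever the values of $\sigma_1,\dots,\sigma_r$.

Fix a test, a value of $\omega$ and a $z_j$-line. Let $U_i(\tau)$ be the value of $q_i(z,\varphi^\omega(z))$ at the point of the line with $z_j=\tau$. If the $i$th player of the test deviates by $h$ at that point, his future cost is $U_i(\tau+h)$. The equilibrium conditions of stage 4 hold at all points of the line. So Lemma \ref{opt}(2) shows that $\varphi^\omega$ passes the test, and that it determines the actions of these players. Hence each $\varphi^\omega$ belongs to a solution of $S^+$.

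\emph{Step 2: stages 6 and 7.} It follows that the $\sigma$-part of $\varphi^\omega(z)$ is a vector $c^\omega$ independent of $z$, and that its component $y_b$ equals $\beta(c^\omega)$. Stage 7 does not change $\sigma$, so
\begin{equation}\label{fill}
X_6(z,(\sigma_0,0,\dots,0),y,\lambda)=(z,c^\omega,y,\lambda)\qquad\text{for all }z.
\end{equation}
If the principal player of stage 6 deviates by $h$, the next state is again a right side of \eqref{fill}, with the same $\omega$ and with $z_1+h$ in place of $z_1$. His cost is thus
\[
(u+h)^2+\bigl(z_1+h+\beta(c^\omega)\bigr)^2.
\]
It is minimal at $h=0$ exactly when $u=-z_1-\beta(c^\omega)$. The table gives $u=-z_1-\sigma_0$, so $c^\omega=\beta^{-1}(\sigma_0)$.

Since $\beta$ is bijective, the right sides of \eqref{fill} exhaust $\R^p$. For every state we obtain
\[
X_7(z,\sigma,y,\lambda)=\bigl(z,\varphi^{(\beta(\sigma),y,\lambda)}(z),1\bigr).
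\]
The map on the right belongs to a solution of $S^+$ with $c=\sigma$. We assign the underlying solution of $S$ to $\bar x=(\sigma,y,\lambda)$. By Definition \ref{rep}, this assignment determines $X_7$ and all $\varphi^\omega$. Conversely, $X_7$ determines the assignment.

In particular, the final value of $y_b$ is $\beta(\sigma)$ after every state $x_6=(z,\sigma,y,\lambda)$. The calculation above therefore applies at every state $x_5$, including those with $(\sigma_1,\dots,\sigma_r)\ne0$. It gives $\sigma^+=\beta^{-1}(\sigma_0)$, which determines stage 6.

\emph{Step 3: stage 3.} After any state $x_3$, the final value of $y_\pi$ is $P(z_2,z_3)$. The principal player of stage 3 therefore minimizes $(u+h)^2+(z_1+h+P(z_2^+,z_3^+))^2$ at $h=0$. With $u=-z_1-z_2$ this gives
\[
(z_2^+,z_3^+)=P^{-1}(z_2).
\]
So the map $x_0\mapsto x_3$ replaces $(z_2,z_3)$ by $P^{-1}(z_2)$ and changes nothing else. It sends $z_1$-lines onto $z_1$-lines, and every $z_1$-line occurs as an image.

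\emph{Step 4: stages 1 and 4.} Fix $\iota$, and let $x_0$ run through a $z_1$-line with parameter $\tau=z_1$. Write the coordinate $\sigma_\iota$ of the resulting state $x_4$ as $a(\tau)+\delta(\tau)$. By \eqref{derived}, the future costs of the players $(\iota,0)$ and $(\iota,1)$ are
\begin{align*}
U_0&=(a+\delta)^2+w_0^2=1+\delta^2+2a\delta,\\
U_1&=(a+\delta-\tau)^2+w_1^2=2+2\tau^2+\delta^2+2(a-\tau)\delta.
\end{align*}
Stage 2 resets $z_3$, so a deviation by $h$ in stage 1 simply replaces $\tau$ by $\tau+h$ in these costs. By Lemma \ref{opt}(1), $U_0+\tau^2$ and $U_1+\tau^2$ are convex. In particular $U_0$ and $U_1$ are continuous. From
\[
U_0-U_1=-1-2\tau^2+2\tau\delta
\]
we see that $\delta$ is continuous for $\tau\ne0$.

If $\delta(\tau_0)\ne0$ for some $\tau_0\ne0$, then $a=(U_0-1-\delta^2)/(2\delta)$ is continuous on a neighbourhood of $\tau_0$. This contradicts Lemma \ref{library}(3). Hence $\delta=0$ and $U_0=1$ for $\tau\ne0$. By continuity $U_0(0)=1$, and $a(0)=0$ then gives $\delta(0)=0$.

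By Step 3, every state $x_3$ is reached from one of these lines. So stage 4 sets $\sigma_\iota^+=a(z_1)$ at every state. Moreover $U_0=1$ and $U_1=2+2\tau^2$. By Lemma \ref{opt}(1), the players $(\iota,0)$ and $(\iota,1)$ choose $0$ and $-2z_1$, and therefore $z_3^+=-2rz_1$ in stage 1. Stages 2 and 5 are fixed by the table. The assignment of Step 2 thus determines the whole equilibrium.

\medskip\noindent\textbf{Sufficiency.}
Assign any solution of $S$ to each $\bar x=(\sigma,y,\lambda)$. Extend it to a solution of $S^+$ by $c=\sigma$, and let $\varphi_{\bar x}$ be the corresponding map that passes the tests. Put $X_7(z,\bar x)=(z,\varphi_{\bar x}(z),1)$. This leaves $z$ and $\sigma$ unchanged, as stage 7 requires. Define $X_1,\dots,X_6$, and the principal actions of stages 1, 3 and 6, by the formulas found above. These satisfy the equations of the table.

Along his direction, the future cost of the principal player of stage 6 is $(z_1+h+\sigma_0)^2$, so $u=-z_1-\sigma_0$ is optimal. Next, $\varphi^\omega=\varphi_{(\beta^{-1}(\sigma_0),y,\lambda)}$ passes all tests. Lemma \ref{opt}(2) therefore provides optimal actions that satisfy the equations of stage 4. The future cost of the principal player of stage 3 is $(z_1+h+z_2)^2$, so $u=-z_1-z_2$ is optimal. In stage 1 the future costs are $1$ and $2+2\tau^2$, for which $0$ and $-2\tau$ are optimal. We have thus constructed an equilibrium with the given assignment.

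The formula for $\gamma_7^1$ follows from the choice of player 1, and no stage of the table changes $z_1$.
\end{proof}

\begin{rem}
Every test uses one coordinate $\sigma_\iota$, and stage 6 must restore all these coordinates. The system $S^+$ therefore grows with the number of tests that represent it. With Lemma \ref{simple} alone this would be circular. Lemma \ref{few} allows us to fix $r$ before $S^+$ is written down.
\end{rem}

\section{Special case: Games with exactly one equilibrium}

The game of Theorem \ref{main} has exactly one equilibrium if and only if $S$ has exactly one solution. This yields a complete description of the possible strategies.

\begin{theo}\label{exact}
For a function $f:\R^\nu\to\R$ the following statements are equivalent.
\begin{enumerate}
\item The function $f$ is definable.
\item Some rational standard game has exactly one feedback Nash equilibrium, and a component of one of its strategies $\gamma_k^i$ is $f$ applied to the first $\nu$ state coordinates.
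\item Statement 2 holds with $T=k=7$ and with scalar actions.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem \ref{main} shows that 1 implies 3, and 3 implies 2. For a rational game, Definition \ref{nash} is itself a functional system. Its symbols are the components of the $\gamma_k^i$ and the functions $V^i(k,\cdot)$. Its variables are the coordinates of a state and of a deviating action. Its conditions are the recursions for the $V^i$ and the Nash inequalities. Under statement 2 this system has exactly one solution, and one more equation defines $f$.
\end{proof}

\begin{cor}\label{counter}
There is a rational standard game with seven stages that has exactly one feedback Nash equilibrium, while its Riccati equations have no solution. In this equilibrium one player's last action is the square of a state coordinate. Hence the ``only if'' part of \cite[Corollary 6.1]{baol} is false, and the solvability assumption in \cite[Theorem 3]{hun} cannot be replaced by unique existence.
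\end{cor}

\begin{proof}
Apply Theorem \ref{exact} to $f(\tau)=\tau^2$. A solution of the Riccati equations would be an affine equilibrium, and therefore a second one.
\end{proof}

\begin{rem}
The proof builds this equilibrium from the Borel functions of Lemma \ref{library} by algebraic operations, case distinctions, compositions, inverses of Borel bijections and derivatives along lines. It is therefore Borel measurable. So the counterexample remains valid if only Borel strategies are permitted.
\end{rem}

\begin{cor}\label{examples}
Each of the following functions occurs in statement 3 of Theorem \ref{exact}:
\begin{enumerate}
\item every polynomial with rational coefficients;
\item the exponential function;
\item the continuous, nowhere differentiable function of Takagi (1903) \cite{tak};
\item the indicator function of the halting set, viewed as a subset of $\R$.
\end{enumerate}
In particular, there is a fixed rational standard game with a unique equilibrium for which no algorithm computes, from an integer initial state, the actions along the equilibrium trajectory to within $1/3$.
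\end{cor}

\begin{proof}
Polynomials are definable by one equation. For part 2 require $f(z_1+z_2)=f(z_1)f(z_2)$ and $f(\tau)\ge1+\tau$. These conditions give $f(0)=1$, and $1+\tau\le f(\tau)\le1/(1-\tau)$ for $|\tau|<1$. Hence $f'=f$, and $\exp$ is the only solution.

Takagi's function has period $1$, takes values in $[0,1]$, and satisfies $f(\tau)=\min(\tau,1-\tau)+f(2\tau)/2$ on $[0,1)$. As in Lemma \ref{library}(3), these conditions determine it.

For part 4, the set $\mathbf N$ of nonnegative integers is described by $\theta(\tau)=0$ and $\tau\ge0$. So every primitive recursive function, extended by zero, is definable by its recursion equations. Write the halting set as $\{i\in\mathbf N:R(i,j)=0\text{ for some }j\in\mathbf N\}$ with $R$ primitive recursive. For all real $i,j$ require:
\begin{itemize}
\item either $\mu(i)=-1$, or $i,\mu(i)\in\mathbf N$ and $R(i,\mu(i))=0$;
\item if $i,j\in\mathbf N$ and $R(i,j)=0$, then $0\le\mu(i)\le j$.
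\end{itemize}
The only solution takes $\mu(i)$ to be the least such $j$, or $-1$ if there is none. The indicator function is $f=(1+\sg\mu)/2$. Since $z_1$ is constant along equilibrium trajectories, the initial state $x_0=ie_1$ leads to the action $u_7^1=f(i)$.
\end{proof}

One might still hope to replace the solvability assumption by a weaker condition on the matrices that is necessary and sufficient for uniqueness. The last corollary limits this hope. It uses a classical reformulation of the continuum hypothesis due to Sierpi\'nski (1934) \cite{sie}.

\begin{cor}\label{ch}
There is a rational standard game with seven stages that has exactly one feedback Nash equilibrium if the continuum hypothesis fails, and infinitely many if it holds.
\end{cor}

\begin{proof}
Besides $\theta$, take an unknown constant $c$ with $c^2=c$ and unknown functions $F,N$ of two variables. If $c=0$, require $F=N=0$. If $c=1$, require $\theta(N(z_1,z_2))=0$ and
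\[
z_1=F(z_2,N(z_1,z_2))\quad\text{or}\quad z_2=F(z_1,N(z_1,z_2)).
\]
There is exactly one solution with $c=0$. A solution with $c=1$ exists if and only if there are countable sets $F_\xi\subset\R$, for $\xi\in\R$, such that $\xi\in F_\eta$ or $\eta\in F_\xi$ for all $\xi,\eta$.

If the continuum hypothesis holds, take the sets $\{\eta:\eta\preceq\xi\}$ for a well-ordering of $\R$ of type $\omega_1$. If it fails, such sets cannot exist. Indeed, take $Y\subset\R$ of cardinality $\aleph_1$ and some $\eta\notin\bigcup_{\xi\in Y}F_\xi$; then $Y\subset F_\eta$, which is impossible. Theorem \ref{main} completes the proof.
\end{proof}

\begin{rem}
By the theorems of G\"odel and Cohen, uniqueness for this one game is independent of ZFC, provided that ZFC is consistent. So no rank, determinant or definiteness criterion, nor any other criterion that a finite calculation decides for rational matrices, can be proved in ZFC to be equivalent to unique existence for all standard games.
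\end{rem}

\chapter{Conclusion}

Unique solvability of the Riccati equations is exactly the right condition for a standard game to have one affine feedback Nash equilibrium. It is not necessary for the game to have one feedback Nash equilibrium. A late stage may have infinitely many solutions, of which just one can be continued backwards. For rational data, the strategies that arise in unique equilibria are precisely the definable functions. Uniqueness alone therefore implies neither the affine form of the equilibrium, nor its continuity, nor its computability.

The construction uses many players, time-varying matrices, singular state weights, and discontinuous bijections between spaces of different dimension. We leave open whether a unique equilibrium must be affine when there are only two players, when the data are time-invariant, when all state weights are positive definite, or when all its strategies are continuous.

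\end{document}
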